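# Polynomial Immersions of Port-Hamiltonian Networks: Dimension, Degree, and Addition Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear port-Hamiltonian networks are usually made polynomial by adding coordinates for every edge. For sinusoidal coupling, coordinates for every node are enough. We determine which couplings allow such a saving, for networks of $n$ masses that each carry a force port and interact through a common differential algebraic pair potential $U$. On a connected graph with edge set $E$, the least dimension of a polynomial immersion is $b|E|+O(n)$. The integer $b$ vanishes exactly when the Hessian of $U$ is algebraic over the field of quasi-abelian functions. On the complete graph, the potentials fall into four classes: dimension $O(n)$ is attained with bounded degree, needs degree $n^{\Theta(1)}$, needs degree $2^{\Theta(n)}$, or is impossible. At a fixed, sufficiently large degree, gravitational coupling in space needs $\Theta(n^2)$ states, whereas $O(n^{7/4})$ suffice for Lennard-Jones coupling. The lower bounds hold for every polynomial system with the same input-output behavior. The upper bounds are achieved by port-Hamiltonian liftings defined outside the zero set of a nonzero analytic function.

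## 1. Introduction

Systems built from differential algebraic functions can be immersed into polynomial systems, at least on an open dense set [2, 3, 4]. Itani, Schaller, Worthmann, and Faulwasser [1] proposed lifted immersions that also retain the energy, the interconnection, and the ports of a port-Hamiltonian (pH) system. They use the polynomial target for sum-of-squares control design, whose cost grows quickly with the dimension and the degree.

Since pH models are assembled from components, it is natural to ask how these two numbers grow with the size of a network. Lifting every spring separately costs a fixed number of coordinates per edge. Sometimes this is wasteful: all the forces $\sin(q_i-q_j)$ are quadratic in the $2n$ functions $\sin q_i,\cos q_i$. The usual polynomial form of the gravitational $n$-body problem, in contrast, carries all $\binom n2$ inverse distances [6].

We show that an addition theorem is the only possible source of such savings, and we determine their price in degree. The setting is a mechanical network with a common differential algebraic pair potential $U$ and a port at every node. Theorem 1 gives the least dimension on every connected graph up to $O(n)$. Theorem 2 gives the following table for the complete graph. Upper bounds hold outside an analytic exceptional set, and quasi-abelian functions are defined in Section 2.3.

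| Class | Hessian of $U$ | Example | Dimension at a large fixed degree | Degree needed for dimension $O(n)$ |
|---|---|---|---|---|
| I | exponential polynomial | swing equations | $\Theta(n)$ | $O(1)$ |
| II | quasi-abelian, not in I | Lennard-Jones | $\Omega(n\log n)$ and $o(n^2)$ | $n^{\Theta(1)}$ |
| III | algebraic over quasi-abelian, not in I or II | Newton | $\Theta(n^2)$ | $2^{\Theta(n)}$ |
| IV | all others | Gaussian | $\Theta(n^2)$ | none suffices |

Earlier work on the size of liftings is mostly algorithmic. Optimal monomial quadratization is NP-hard [18], and the survey [4] lists optimality guarantees for polynomialization as an open problem. Closest to our question are the dimension-agnostic quadratizations of [5], which give upper bounds for linearly coupled polynomial systems. We know of no earlier lower bounds or classification for networks.

Several of our tools are classical. Transcendence degrees govern minimal realizations [7, 8]. Functions with an addition theorem come from algebraic groups [9, 10, 11, 12]. Complexity bounds from Bézout's inequality go back to Strassen [13]. The step that connects them is Lemma 3: the nonlinearities on different edges satisfy no algebraic relations beyond those implied by a single group law.

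Section 2 states the problem and collects facts on addition theorems. Section 3 contains the main results, Section 4 classifies standard potentials, and Section 5 lists open questions.

*Notation.* Analytic means real-analytic, with complex values allowed. A differential field is a field of functions that contains $\mathbb C$ and is closed under partial derivatives. Juxtaposed fields denote their compositum, $\operatorname{trdeg}$ is the transcendence degree, and $\mathbb C(X)$ is the function field of a variety $X$. Two fields are linearly disjoint over a common subfield if elements of one that are linearly independent over the subfield remain so over the other. This relation is symmetric. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $U$ and may change from line to line.

## 2. Preliminaries and Problem Statement

### 2.1. Problem Statement

Let $\Gamma$ be a connected simple graph on the nodes $1,\dots,n$, $n\ge2$. Its edges $ij\in E$ are written with $i<j$. Node $i$ has position and momentum $q_i,p_i\in\mathbb R^s$, mass $m_i>0$, and damping $r_i\ge0$. Edge $ij$ has a weight $k_{ij}\ne0$. Let $U$ be a real analytic function on a connected open set $\Omega\subseteq\mathbb R^s$, and put

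$$V(q)=\sum_{ij\in E}k_{ij}U(q_i-q_j),\qquad H(q,p)=\sum_i\frac{|p_i|^2}{2m_i}+V(q).$$

We assume that there is a nonempty connected open set $\mathcal Q$ of configurations with $q_i-q_j\in\Omega$ for all edges. On $\mathcal Q\times\mathbb R^{sn}$ we consider

$$\dot q_i=\frac{p_i}{m_i},\qquad \dot p_i=-\nabla_{q_i}V-r_i\frac{p_i}{m_i}+u_i,\qquad y_i=\frac{p_i}{m_i}. \tag{1}$$

With $x=(q,p)$, this is a pH system $\dot x=(J-R)\nabla H+gu$, $y=g^\top\nabla H$, with constant matrices $J=-J^\top$, $R\succeq0$, and $g$.

**Assumption 1 (Differential algebraic coupling).** The potential $U$ is differential algebraic: in each variable separately, it satisfies a nonzero polynomial differential equation.

Let $K$ be the field generated over $\mathbb C$ by all $\partial^\alpha U$ with $|\alpha|\ge2$. Assumption 1 is in force throughout. It implies that $K$ is finitely generated; see [3] or [1, Theorem 1]. We ask two questions.

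i) *How does the least dimension of a polynomial immersion of (1) depend on the graph and the potential?*

ii) *Which degree is needed to come close to that dimension?*

### 2.2. Realizations and Liftings

We prove lower bounds for a weak notion of immersion and upper bounds for a strong one.

**Definition 1 (Realization).** Let $\delta\ge2$. An $(N,\delta)$-*realization* of (1) is a system

$$\dot z=\tilde g_0(z)+\sum_{k\geq 1}\tilde g_k(z)u^k,\qquad \tilde y=\tilde h(z),\qquad z\in\mathbb R^N, \tag{2}$$

where the $u^k$ are the scalar inputs and all entries are polynomials of degree at most $\delta$. We require that, for at least one pair of initial states $(x_0,z_0)$, the outputs of (1) and (2) agree for all piecewise constant inputs, as long as both solutions exist.

**Definition 2 (pH lifting).** An $(N,\delta)$-*lifting* of (1) consists of a pH system

$$\dot z=(\mathscr J(z)-\mathscr R(z))\nabla\mathscr H(z)+\lambda(z)u,\qquad \tilde y=\lambda(z)^\top\nabla\mathscr H(z) \tag{3}$$

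on $\mathbb R^N$ and an analytic map $\Psi(x)=(x,\dots)$ into $\mathbb R^N$, with the following properties.

- The data of (3) are polynomial, with $\mathscr J=-\mathscr J^\top$ and $\mathscr R\succeq0$ everywhere. Its vector fields and output have degree at most $\delta$.
- The map $\Psi$ is defined on $\mathcal Q'\times\mathbb R^{sn}$, where $\mathcal Q'$ is the complement in $\mathcal Q$ of the zero set of a nonzero analytic function.
- The map $\Psi$ sends the vector fields of (1) to those of (3), it preserves the output, and $\mathscr H\circ\Psi=H$.

Every lifting gives a realization. So does every immersion into a polynomial system in the sense of [1, Definition 1], whether or not it is invariant.

### 2.3. Addition Theorems

**Definition 3 (Quasi-abelian function).** Let $G$ be a connected commutative complex algebraic group, written additively. Let $\gamma:\mathbb C^s\to G$ be a holomorphic homomorphism with Zariski dense image, and put $\gamma^*\mathbb C(G)=\{f\circ\gamma:f\in\mathbb C(G)\}$. The elements of such fields are called *quasi-abelian*. Their union is denoted by $\mathcal A$.

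Taking products of groups shows that $\mathcal A$ is a differential field of meromorphic functions on $\mathbb C^s$. It is invariant under translations and invertible linear maps. It contains the rational functions, the exponentials of linear forms and, for $s=1$, the elliptic functions.

Let $\mathcal M$ be the field of meromorphic germs at $0\in\mathbb C^s$. For a subfield $B$, let $B_v$, $B_w$, and $B_{v+w}$ be its copies in the arguments $v$, $w$, and $v+w$. Put $\mathcal S=\mathcal M_v\mathcal M_w$. If $B=\gamma^*\mathbb C(G)$, the group law gives $\phi(v\pm w)\in B_vB_w\subseteq\mathcal S$ for all $\phi\in B$.

The converse is a variant of the Weierstrass–Painlevé addition theorem, cf. [9, 10], and we claim no novelty for it. We derive it from Weil's theorem [11], which reads as follows. Let $m:X\times X\dashrightarrow X$ be an associative rational law on an irreducible variety, such that $(\xi,\xi')\mapsto(\xi,m(\xi,\xi'))$ and $(\xi,\xi')\mapsto(m(\xi,\xi'),\xi')$ are birational. Then $(X,m)$ is birationally equivalent to a connected algebraic group.

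**Lemma 1 (Addition theorem).** Let $B\subseteq\mathcal M$ be the differential field generated by finitely many germs $\phi$ with $\phi(v+w)\in\mathcal S$. Then $B=\gamma^*\mathbb C(G)$ for some $G,\gamma$ as in Definition 3.

*Proof.* For each generator $\phi$ there is an identity

$$\phi(v+w)\sum_j\alpha_j'(v)\beta_j'(w)=\sum_i\alpha_i(v)\beta_i(w) \tag{4}$$

with holomorphic germs $\alpha_i,\alpha_j',\beta_i,\beta_j'$, where the $\beta_j'$ are linearly independent over $\mathbb C$ and $\alpha_1'\neq0$. Taylor expansion in $w$ turns (4) into an identity in the integral domain $\mathcal M[[w]]$. There $\phi(v+w)$ has the coefficients $\partial^\nu\phi/\nu!\in B$. We let linear maps of $\mathcal M$ act on coefficients.

Put $B'=\mathbb C(\alpha_i,\alpha_j')$ and apply a $B'$-linear projection $\mathcal M\to B'$. The projection of $\phi(v+w)$ also solves (4), so it equals $\phi(v+w)$. Hence all derivatives of $\phi$ lie in $B'$. It follows that $B$ lies in a finitely generated field and is itself finitely generated.

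Next apply a $B$-linear map $\pi:\mathcal M\to B$ with $\pi(\alpha_1')\ne0$. This gives (4) with $\alpha_i,\alpha_j'\in B$ and a nonzero sum on the left. Regroup so that the $\alpha_j'$ are linearly independent, and temporarily multiply by a common denominator of the $\alpha_i,\alpha'_j$. The same argument, now expanding in $v$, moves the $\beta_i,\beta_j'$ into $B$. Thus $\phi(v+w)\in B_vB_w$, and differentiation gives $B_{v+w}\subseteq B_vB_w$.

Put $B''=B_{v+w}B_w\subseteq B_vB_w$. The substitution $(v,w)\mapsto(v+w,-w)$ shows that $B_v\subseteq B''\mathcal M_w$. Since $B_v$ and $\mathcal M_w$ are linearly disjoint over $\mathbb C$, the fields $B_vB_w$ and $B''\mathcal M_w$ are linearly disjoint over $B''$. The first is contained in the second, so $B''=B_vB_w$.

Choose $X$ with $\mathbb C(X)=B$. The inclusion $B_{v+w}\subseteq B_vB_w=\mathbb C(X\times X)$ defines a rational law, which is commutative and associative because addition is. The equality just proved is the birationality condition. By Weil's theorem we may take $X=G$.

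The inclusion $\mathbb C(G)\subseteq\mathcal M$ comes from a holomorphic map $\gamma$ with Zariski dense image, defined on a ball minus a hypersurface. It satisfies $\gamma(v+w)=\gamma(v)+\gamma(w)$ generically. Hence it pulls back invariant one-forms to constant ones, and $\gamma(v)=\exp(Av)+\xi_0$ with $A$ linear. The functional equation forces $\xi_0=0$. ∎

The second half of the next proof is an instance of Kolchin's Galois theory [12, Chapter VI]. We give a direct argument.

**Lemma 2 (Descent of relations).** Let $K'\subseteq\mathcal M$ be a differential field and $\phi_1,\dots,\phi_t\in K'$. If the $\phi_l(v+w)$ are linearly dependent over $\mathcal S$, then the $\phi_l$ are linearly dependent over $K'\cap\mathcal A$.

*Proof.* Take a shortest relation over $\mathcal S$ and normalize one coefficient to $1$. The derivations $\partial_{v_k}-\partial_{w_k}$ preserve $\mathcal S$ and annihilate every $\phi_l(v+w)$. By minimality they annihilate the coefficients, which are therefore functions of $v+w$. By Lemma 1, the $\phi_l$ are dependent over a field $B=\gamma^*\mathbb C(G)$. It remains to show that $K'$ and $B$ are linearly disjoint over $K'\cap B$.

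Regard $\gamma$ as an $\mathcal M$-valued point of $G$, and let $Z\subseteq G_{K'}$ be its Zariski closure over $K'$. On an affine open subset of $G$ with coordinate ring $\mathcal O$, the ideal of $Z$ is

$$I=\ker\big(K'\otimes_{\mathbb C}\mathcal O\to\mathcal M\big),\qquad \phi\otimes f\mapsto\phi\cdot(f\circ\gamma).$$

Let $\partial_k$ act on scalars, and let $X_k$ be the invariant vector field with $\partial_k(f\circ\gamma)=(X_kf)\circ\gamma$. Then $I$ is stable under $\partial_k+X_k$, and so is the ideal $\mathcal M\otimes_{K'}I$ of $Z_{\mathcal M}$. Let $\tau$ be translation by $\gamma$ on $G_{\mathcal M}$. The chain rule gives $\partial_k\circ\tau^*=\tau^*\circ(\partial_k+X_k)$. Hence the ideal of $\tau^{-1}(Z_{\mathcal M})$ is stable under all $\partial_k$.

Fix a basis $e_1,e_2,\dots$ of $\mathcal O$. Every subspace of $\mathcal M\otimes\mathcal O$ has a unique reduced echelon basis, with pivots at the highest indices. Its coefficients lie in every field over which the subspace is defined. If the subspace is stable under the $\partial_k$, these coefficients are constant, because the derivative of a basis vector has no entry at a pivot position.

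Thus $\tau^{-1}(Z_{\mathcal M})$ is defined over $\mathbb C$. Since $\tau$ is defined over $B$, so is $Z_{\mathcal M}$. The echelon basis of $I$ therefore has coefficients in $K'\cap B$. This means that every linear relation over $K'$ among elements of $\mathcal O$ is a combination of relations over $K'\cap B$. As $B$ is the fraction field of $\mathcal O$, linear disjointness follows. ∎

## 3. Dimension and Degree of Polynomial Immersions of Networks

The results are expressed through the following invariants of $U$:

$$K_0=K\cap\mathcal A,\qquad a=\operatorname{trdeg}(K_0/\mathbb C),\qquad b=\operatorname{trdeg}(K/K_0).$$

If $b=0$, then $\kappa=[K:K_0]$ is finite. The differential field $K_0$ is finitely generated, so Lemma 1 gives $K_0=\gamma^*\mathbb C(G)$ with $\dim G=a$. We fix this $G$ and $\gamma$.

After a translation, $K$ is a subfield of $\mathcal M$. Applying Lemma 2 to the powers of an element shows that $b=0$ if and only if the entries of $\nabla^2U$ are algebraic over $\mathcal A$.

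**Definition 4 (Coupling classes).** The potential $U$ is of

- *class I* if the entries of $\nabla^2U$ are exponential polynomials, that is, finite sums of polynomials times exponentials of complex linear forms;
- *class II* if $K=K_0$ and $U$ is not of class I;
- *class III* if $b=0$ and $\kappa\ge2$;
- *class IV* if $b\ge1$.

Every $U$ belongs to exactly one class.

### 3.1. The Least Dimension

Choose $\ell\geq2$ such that the list $f=(f_1,\dots,f_M)$ of all $\partial^\alpha U$ with $2\le|\alpha|\le\ell$ generates $K$. Put

$$\Phi(q)=\big(f(q_i-q_j)\big)_{ij\in E},\qquad T=a(n-1)+b|E|.$$

For $e=ij$, let $K_e$ and $K_{0,e}$ be the copies of $K$ and $K_0$ in the argument $q_i-q_j$. Let $F=\mathbb C(\Phi)$ be the compositum of the $K_e$, and $F_0$ that of the $K_{0,e}$.

**Lemma 3 (Independence of the edges).** The field $F_0$ is isomorphic to $\mathbb C(G^{n-1})$ and is generated by the $K_{0,e}$ along any spanning tree. Moreover, $\operatorname{trdeg}(F/\mathbb C)=T$. If $b=0$, then adjoining the fields $K_e$ of any $t$ edges to $F_0$ gives an extension of degree $\kappa^t$.

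*Proof.* The differences $q_i-q_j$ along a spanning tree are independent variables. Their images under $\gamma$ are therefore Zariski dense in $G^{n-1}$. Every other $\gamma(q_i-q_j)$ is a signed sum of these images. This proves the first claim.

Fix $e=ij$, and let $F_e$ be generated by $F_0$ and all $K_{e'}$ with $e'\ne e$. We show that $K_e$ and $F_e$ are linearly disjoint over $K_{0,e}$, working with germs at a point $q^0\in\mathcal Q$.

Every other edge misses $i$ or misses $j$. By the group law, $K_{0,e}$ consists of rational expressions in functions of $q_i$ and functions of $q_j$. Hence $F_e$ lies in the field generated by the germs independent of $q_i$ and the germs independent of $q_j$.

Suppose that $\sum_lc_l\,\phi_l(q_i-q_j)=0$ with $\phi_l\in K$ and $c_l\in F_e$ not all zero. After clearing denominators, each $c_l$ is a finite sum of products of two holomorphic germs, one independent of $q_i$ and one independent of $q_j$. Freeze the other positions at values near $q^0$ for which some $c_l$ remains nonzero. In the variables $v=q_i-q_i^0$ and $w=q_j^0-q_j$, we obtain a nontrivial relation over $\mathcal S$. By Lemma 2, the $\phi_l$ are dependent over $K_0$, as required.

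Now adjoin the $K_e$ to $F_0$ one at a time. The field reached before step $e$ lies between $K_{0,e}$ and $F_e$, so it is linearly disjoint from $K_e$ over $K_{0,e}$. Each step therefore raises the transcendence degree by $b$, and it has degree $\kappa$ if $b=0$. ∎

The next lemma shows that every realization has to compute $\Phi$.

**Lemma 4 (Edge functions in a realization).** For every $(N,\delta)$-realization there is a polynomial map $\Pi$ on $\mathbb R^N$, of degree at most $2\ell\delta$, whose image contains $(p,\Phi(q))$ for all $(q,p)$ in a nonempty open set.

*Proof.* Denote the vector fields and the output of (1) by $g_k$ and $h$, and regard vector fields as differential operators. Let $x$ and $z$ be reached from $x_0$ and $z_0$ by the same piecewise constant input. Then $x$ and $z$ produce the same outputs. Differentiating with respect to switching times and input values gives

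$$(g_{k_1}\cdots g_{k_t}h)(x)=(\tilde g_{k_1}\cdots\tilde g_{k_t}\tilde h)(z)$$

for every word. The right side is a polynomial of degree at most $(t+1)\delta$.

The input fields of (1) are the components of $\partial_{p_j}$. Componentwise, we have

$$\partial_{q_j}=m_j[\partial_{p_j},g_0]+r_j\partial_{p_j},\qquad \nabla_{q_i}V=-m_i\,g_0h_i-r_ih_i,\qquad p_i=m_ih_i.$$

For $ij\in E$, the Jacobian of $\nabla_{q_i}V$ with respect to $q_j$ is $-k_{ij}\nabla^2U(q_i-q_j)$. Hence each entry of $(p,\Phi)$ is a linear combination of words of length at most $2\ell-1$ applied to components of $h$. Let $\Pi$ consist of the same combinations for (2).

The first identity also shows that (1) satisfies the accessibility rank condition. By Krener's theorem [14], the states reached in arbitrarily short time, with piecewise constant inputs from the unit ball, have nonempty interior. For short times the solutions of (2) exist as well. ∎

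For the upper bounds, call a tuple $\psi$ of analytic functions on a set $\mathcal Q'$ as in Definition 2 a *chain of degree* $d\geq1$ if its first partial derivatives, and the entries of all $\nabla^2U(q_i-q_j)$ with $ij\in E$, are polynomials in $\psi$ of degree at most $d$. In all constructions below, $\mathcal Q'$ is obtained by removing the zeros of finitely many denominators.

**Lemma 5 (From chains to pH liftings).** A chain of degree $d$ with $L$ members yields a $(2L+3sn+1,\,2d+1)$-lifting. If the chain is real, $2L$ can be replaced by $L$.

*Proof.* Put $\Psi=(q,p,\nabla V,V,\operatorname{Re}\psi,\operatorname{Im}\psi)$, omitting the last block if $\psi$ is real. Then $\operatorname{D}\Psi=P\circ\Psi$ for a real polynomial matrix $P$ of degree at most $d$. Let $z_V$ be the coordinate that carries $V$, and define

$$\mathscr H=\sum_i\frac{|p_i|^2}{2m_i}+z_V,\qquad \mathscr J=PJP^\top,\qquad \mathscr R=PRP^\top,\qquad \lambda=Pg.$$

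Since $R$ is constant, $\mathscr R\succeq0$ everywhere. From $\mathscr H\circ\Psi=H$ we get $(P^\top\nabla\mathscr H)\circ\Psi=\nabla H$. Along $\Psi$, system (3) thus reads $\dot z=\operatorname{D}\Psi\,((J-R)\nabla H+gu)$ with $\tilde y=g^\top\nabla H$. Its degree is at most $2d+1$. ∎

**Theorem 1 (Least dimension).** Let Assumption 1 hold and let $\Gamma$ be connected. Every realization of (1) has dimension

$$N\ \ge\ b|E|+a(n-1)+sn.$$

Conversely, (1) has a lifting of dimension

$$N\ \le\ b|E|+a(n-1)+3sn+3.$$

*Proof.* By Lemma 3, the values $(p,\Phi(q))$ on any open set have a Zariski closure of dimension $sn+T$. By Lemma 4, on some open set they lie in the image of a polynomial map on $\mathbb R^N$. Hence $N\ge sn+T$.

The field $\mathbb R(\Phi)$ consists of the real elements of $F$. It is closed under differentiation and has transcendence degree $T$. By the primitive element theorem, it has $T+1$ generators. Write their derivatives and the entries of $\Phi$ as fractions with a common denominator $\Delta$, a polynomial in the generators. Since $\partial(1/\Delta)=-(1/\Delta)^2\partial\Delta$, the generators and $1/\Delta$ form a real chain with $T+2$ members. Now apply Lemma 5. ∎

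**Remark 1 (Three nodes determine the growth).** A single edge has $T=a+b$ and a triangle has $T=2a+3b$. These two transcendence degrees determine $T$ for every graph.

### 3.2. The Price in Degree

From now on $\Gamma$ is complete. We use Bézout's inequality in the following form [15]: a subset of $\mathbb C^N$ defined by any number of equations of degree at most $d$ has at most $d^N$ irreducible components.

**Lemma 6 (Degree bound).** Let $b=0$, and let $t=(t_1,\dots,t_T)$ be algebraically independent linear combinations of the entries of $\Phi$. Then every $(N,\delta)$-realization satisfies

$$[F:\mathbb C(t)]\le(C\delta)^N .$$

*Proof.* Let $Y$ and $Y_1$ be the complex Zariski closures of $\Phi(\mathcal Q)$ and $f(\Omega)$. They are irreducible, of dimensions $T=a(n-1)$ and $a$. Denote the blocks of coordinates on $Y$ by $\zeta_{ij}\in\mathbb C^M$. We first show that $Y$ is a component of a set defined by equations of degree at most $C$.

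Each $f_l$ satisfies a monic equation with coefficients $\phi\in K_0$. By the group law, $\phi(v-w)$ is rational in $f(v)$ and $f(w)$. Take $v=q_i-q_n$ and $w=q_j-q_n$, and clear denominators. This gives polynomials $A_l$, independent of $n$, such that on $Y$

$$\zeta_{in}\in Y_1\quad(i<n),\qquad A_l(\zeta_{ij,l};\zeta_{in},\zeta_{jn})=0\quad(i<j<n,\ l\le M). \tag{5}$$

The leading coefficient of $A_l$ in its first argument does not vanish identically on $Y$. Let $\widehat Y$ be the solution set of (5). Where all these leading coefficients are nonzero, $\widehat Y$ has finite fibers over $Y_1^{n-1}$, and hence dimension at most $T$. Thus $Y$ is a component of $\widehat Y$.

Let $\Pi'$ be the part of the map in Lemma 4 that corresponds to $\Phi$, extended to $\mathbb C^N$. The set $\Pi'(\mathbb C^N)\cap Y$ is constructible and dense in $Y$. It therefore contains a dense open subset $Y^\circ$ that meets no other component of $\widehat Y$.

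For generic $t^0\in\mathbb C^T$, the set $Y\cap\{t=t^0\}$ consists of $[F:\mathbb C(t)]$ points of $Y^\circ$. These points are isolated in $\widehat Y\cap\{t=t^0\}$. The preimage of the latter set under $\Pi'$ thus has at least $[F:\mathbb C(t)]$ components. It is defined by equations of degree at most $C\delta$, so Bézout's inequality applies. ∎

**Theorem 2 (Dimension versus degree).** Let Assumption 1 hold and let $\Gamma$ be the complete graph on $n$ nodes. There are constants $c,C,\eta>0$, depending only on $U$, for which the following statements on (1) hold.

(i) *Class I:* There is a $(Cn,5)$-lifting, with no exceptional set.

(ii) *Class II:* Every realization satisfies $N\log\delta\ge c\,n\log n$. There is a lifting with $N,\delta\le Cn$, and there is one with $N\le Cn^{2-\eta}$ and $\delta\le C$.

(iii) *Class III:* Every realization satisfies $N\ge c\,(n+n^2/\log\delta)$. For every $\delta\ge C$ there is a lifting of degree at most $\delta$ with $N\le C\,(n+n^2/\log\delta)$.

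(iv) *Class IV:* Every realization satisfies $N\ge b\binom n2$. There is a lifting with $N\le Cn^2$ and $\delta\le C$.

*Proof.* Part 1 treats classes I and IV. Parts 2 and 3 prove the remaining lower bounds, and Parts 4 and 5 construct the remaining chains for Lemma 5. Since $N\ge sn$ and $\delta\ge2$, it suffices to prove the lower bounds for large $n$ and with $\log(C\delta)$ in place of $\log\delta$.

*Part 1: classes I and IV.* In class I, the entries of $\nabla^2U(\pm v)$ and their derivatives span a finite-dimensional translation invariant space. Let $\chi$ be a basis of it. The entries of $\nabla^2U(v-w)$ are bilinear in $\chi(v)$ and $\chi(w)$. Hence $(\chi(q_i))_{i\le n}$ is a chain of degree $2$ on all of $\mathcal Q$.

In class IV, the lower bound follows from Theorem 1. For the upper bound, take the chain from the proof of that theorem for a single edge and place a copy on every edge.

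*Part 2: lower bound in class III.* For each edge $in$, choose $a$ algebraically independent entries of $f(q_i-q_n)$, and let $t$ collect them. The field $F_*=K_{1n}\cdots K_{n-1,n}$ contains $t$ and $F_0$. By Lemma 3,

$$[F:\mathbb C(t)]\ge[F:F_*]=\kappa^{\binom n2-(n-1)}.$$

Lemma 6 gives

$$N\log(C\delta)\ge\binom{n-1}2\log\kappa. \tag{6}$$

*Part 3: lower bound in class II.* Regard the $f_l$ as rational functions on $G$, and put $\xi_i=\gamma(q_i-q_n)$. Then $F=\mathbb C(G^{n-1})$, and the entries of $\Phi$ are the $f_l(\xi_i)$ and $f_l(\xi_i-\xi_j)$.

A regular function on $G\times G$ is a finite sum of products of regular functions on the factors. Hence the translates of a regular function on $G$ span a finite-dimensional space, and its pullback by $\gamma$ is an exponential polynomial. Since $U$ is not of class I, some entry, say $f_1$, is not regular. As $G$ is smooth, $f_1$ has a pole along an irreducible hypersurface $\Theta\subset G$.

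Fix a smooth point $\xi_0$ of $\Theta$. The map $f$ is birational onto its image, so it is regular with injective differential at $\xi_0+\xi$ for generic $\xi$. For one such $\xi$, choose $a-1$ components $\sigma=(\sigma_1,\dots,\sigma_{a-1})$ of $f$ whose differentials are independent on the tangent space of $\Theta+\xi$ at that point. This is a Zariski open condition on $\xi$. Thus $\sigma$ restricts to algebraically independent functions on $\Theta+\xi$ for generic $\xi$.

Let $n_1=\lfloor(n-1)/2\rfloor$ and

$$\Sigma(\xi)=\sum_{n_1<j<n}f_1(\xi-\xi_j).$$

Let $t$ consist of $\sigma(\xi_i)$ and $\Sigma(\xi_i)$ for each $i\le n_1$, and of $a$ algebraically independent entries of $f(\xi_j)$ for each $n_1<j<n$. These are $T$ linear combinations of entries of $\Phi$.

Fix generic values of the $\xi_j$ with $j>n_1$. The hypersurfaces $\Theta+\xi_j$ are distinct, and along each of them exactly one summand of $\Sigma$ has a pole. Their valuations are trivial on $\mathbb C(\sigma)$. They thus give at least $n_1$ distinct poles of $\Sigma$ in the function field of one variable $\mathbb C(G)/\mathbb C(\sigma)$. In such a field, the degree of a function equals the degree of its polar divisor. Hence $(\sigma,\Sigma):G\dashrightarrow\mathbb C^a$ is dominant of degree at least $n_1$.

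This holds for each of the independent variables $\xi_1,\dots,\xi_{n_1}$. Therefore $t:G^{n-1}\dashrightarrow\mathbb C^T$ is dominant of degree at least $n_1^{n_1}$. Lemma 6 gives $N\log(C\delta)\ge n_1\log n_1$.

*Part 4: bundling edges in classes II and III.* Write $K=K_0(\theta)$, with $\theta=0$ in class II. Let $\chi=(\chi_1,\dots,\chi_\rho)$ generate the coordinate ring of an affine open subset of $G$, regarded as functions on $\mathbb C^s$ through $\gamma$. The ring $\mathbb C[\chi]$ is closed under differentiation. Choose the open subset so small that the monic minimal polynomial of $\theta$ has coefficients in $\mathbb C[\chi]$, and that $\mathbb C[\chi,\theta]$ contains the entries of $\nabla\theta$ and $\nabla^2U$.

Put $\chi^i=\chi(q_i)$. By the group law there is a polynomial $D$ such that $D_{ij}=D(\chi^i,\chi^j)$ is not identically zero and $D_{ij}\,\chi(q_i-q_j)$ is a fixed polynomial in $\chi^i,\chi^j$.

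Given an integer $\beta\ge1$, partition $E$ into $\lceil|E|/\beta\rceil$ bundles $S$ of at most $\beta$ edges. Start with all the $\chi^i$ and the functions

$$w_S=\prod_{e\in S}D_e^{-1}.$$

In these variables, each $1/D_e$, each $\chi(q_i-q_j)$, and the derivatives of $w_S$ have degree $O(\beta)$. In class II this is already a chain, and $\beta=n$ gives $N,\delta\le Cn$.

In class III, we encode the copies $\theta_e$, $e\in S$, of $\theta$ in two further variables, using the rational univariate representation [16]. Let $\theta_e=\theta_e^{(1)},\dots,\theta_e^{(\kappa)}$ be the roots of the minimal polynomial on edge $e$, in an algebraic closure of $F$. Choose constants $c_e$ such that the sums

$$\vartheta_\omega=\sum_{e\in S}c_e\theta_e^{(\omega_e)},\qquad \omega\in\{1,\dots,\kappa\}^S,$$

are distinct. Put $\vartheta=\sum_{e\in S} c_e\theta_e$ and

$$Q(X)=\prod_\omega(X-\vartheta_\omega),\qquad Q_e(X)=\sum_\omega\theta_e^{(\omega_e)}\prod_{\omega'\ne\omega}(X-\vartheta_{\omega'}).$$

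Then $Q'(\vartheta)\neq0$ and $\theta_e=Q_e(\vartheta)/Q'(\vartheta)$. Both $Q$ and $Q_e$ are symmetric in the roots on each edge. They are therefore polynomials of degree at most $\kappa^\beta$ in $X$ and the coefficients of the minimal polynomials.

Add $\vartheta$ and $1/Q'(\vartheta)$ for each bundle. Every $\theta_e$ now has degree $O(\beta\kappa^\beta)$. The same bound follows for the Hessians and the derivatives of $\vartheta$, and then for the derivatives of $1/Q'(\vartheta)$. We obtain a lifting with $N=O(n+|E|/\beta)$ and degree at most $C_0^{\,\beta}$, where $C_0\geq 2$ depends only on $U$. For $\delta\ge C_0$, take $\beta=\lfloor\log\delta/\log C_0\rfloor$.

*Part 5: bounded degree in class II.* The Hessian on edge $ij$ is a fixed polynomial in $\chi^i$, $\chi^j$, and $1/D_{ij}$. Let $d_0\ge1$ bound the degree of $D$. This time we split the nodes into $\lceil n/\beta\rceil$ consecutive blocks $S$ of size at most $\beta$, and put

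$$W_S(X)=\prod_{j\in S}D(X,\chi^j),\qquad X\in\mathbb C^\rho.$$

The polynomials in $X$ of degree at most $d_0\beta$ form a space of dimension $O(\beta^\rho)$. Choose generic interpolation points $\tau_\nu\in\mathbb C^\rho$ for this space, with Lagrange basis $\Lambda_\nu$. By genericity, no $D(\tau_\nu,\chi^j)$ vanishes identically. Take as variables

- the monomials of degree at most $d_0\beta$ in each $\chi^i$;
- all $W_S(\tau_\nu)$ and all $1/D(\tau_\nu,\chi^j)$;
- $1/D_{ij}$ for $i<j$ in the same block;
- $1/W_S(\chi^i)$ for each node $i$ that precedes the block $S$.

Their number is $O(n\beta^\rho+n^2/\beta)$. If $i$ precedes $S$ and $j\in S$, interpolation of the polynomial $W_S(X)/D(X,\chi^j)$ gives

$$\frac1{D_{ij}}=\frac1{W_S(\chi^i)}\sum_\nu\Lambda_\nu(\chi^i)\,W_S(\tau_\nu)\,\frac1{D(\tau_\nu,\chi^j)}.$$

Thus every $1/D_{ij}$ has degree at most $4$ in the variables, and the Hessians have bounded degree.

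The derivative of a monomial in $\chi^i$ is a linear combination of such monomials times derivatives of $\chi^i$, so it has bounded degree. Every other variable is a product of factors $D(\tau_\nu,\chi^j)^{\pm1}$ or $D_{ij}^{-1}$. Its derivative is the variable itself times a sum of terms $\pm\partial D/D$, which again has bounded degree. Hence the variables form a chain of degree at most $C$. The choice $\beta=\lceil n^{1/(\rho+1)}\rceil$ gives $\eta=1/(\rho+1)$. ∎

Theorem 2 separates all four classes. At a fixed degree, dimension $O(n)$ is possible exactly in class I, and dimension $o(n^2)$ exactly in classes I and II. With unrestricted degree, dimension $o(n^2)$ is possible exactly in classes I–III, and then $O(n)$ suffices.

**Remark 2 (Fewer ports).** The ports enter the lower bounds only through Lemma 4. Consider a lifted immersion $\Psi=(x,\dots)$ with $\operatorname{D}\Psi=P\circ\Psi$, as in [1], where $P$ and the target drift are polynomial of degree at most $\delta$. The drift contains $\nabla V$, and the columns of $P$ represent the derivatives with respect to $q$. For such immersions, Lemma 4 and all lower bounds hold with any set of ports, including none.

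**Remark 3 (Nonnegative energy).** If $V>0$, the coordinate $V$ in Lemma 5 can be replaced by $V^{1/2}$ and $V^{-1/2}$, following the idea of [17]. This costs one state and replaces $d$ by $\max(d,4)$. The Hamiltonian $\mathscr H$ becomes a sum of squares, so (3) is passive on all of $\mathbb R^N$.

## 4. Illustrative Examples

### 4.1. Coupling on a Line

Let $s=1$. The swing potential $1-\cos v$, the Toda potential $e^{-v}$, and the Morse potential $(1-e^{-v})^2$ are of class I.

The Calogero potential $v^{-2}$ and the saturating spring $\log\cosh v$ are of class II, because their second derivatives are quasi-abelian and have complex poles. The potential $\sqrt{1+v^2}$ has a similar shape to $\log\cosh v$ but is of class III: its second derivative is algebraic and has branch points.

For $U=e^{-v^2}$ we have $a+b=2$. On a triangle, the functions $v,w,e^{-v^2},e^{-w^2},e^{-(v-w)^2}$ are algebraically independent, so $2a+3b=5$. Hence $a=b=1$, and the least dimension is $|E|+O(n)$ on every connected graph.

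### 4.2. Central Forces

In higher dimensions, rotational symmetry rules out exponential and elliptic addition theorems.

**Theorem 3 (Classes of central potentials).** Let $s\ge2$, $\Omega=\mathbb R^s\setminus\{0\}$, and let $U(v)=\varphi(|v|^2)$ satisfy Assumption 1. Then $U$ is of class I, II, III, or IV according as $\varphi'$ is polynomial, rational but not polynomial, algebraic but not rational, or transcendental.

*Proof.* Each rotation $O$ preserves $K$ and $\mathcal A$, and hence $K_0$. It therefore induces a birational map $\alpha$ of $G$ with $\alpha\circ\gamma=\gamma\circ O$. By density, $\alpha$ respects the group law, so it is an automorphism.

Let $\bar G$ be the quotient of $G$ by its maximal vector subgroup, and let $\bar\gamma$ be the induced homomorphism. The group $\bar G$ is semiabelian, so it has only countably many automorphisms. In each coordinate plane, some rotation $O\ne I$ thus acts trivially on $\bar G$. Then $\bar\gamma$ vanishes on the image of $O-I$, which is that plane. Hence $\bar\gamma=0$ and $\bar G=0$. So $G$ is a vector group, $\gamma$ is linear, and $K_0=K\cap\mathbb C(v)$.

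It follows that $K=K_0$ exactly when $\nabla^2U$ is rational. With Lemma 2, it also follows that $b=0$ exactly when $\nabla^2U$ is algebraic. Class I means that $\nabla^2U$ is polynomial, because a rational exponential polynomial is a polynomial. In that case $U$ and $\varphi$ are polynomials, and conversely.

The identities

$$\nabla^2U=2\varphi'I+4\varphi''vv^\top,\qquad 2\varphi'(|v|^2)=\partial_1^2U-\frac{v_1}{v_2}\,\partial_1\partial_2U$$

show that $\nabla^2U$ is rational or algebraic exactly when $\varphi'(|v|^2)$ is. Restriction to a generic line parallel to the $v_1$-axis, on which this function is even, transfers both properties to $\varphi'$. ∎

Let $s=3$. The Lennard-Jones potential $|v|^{-12}-|v|^{-6}$ is of class II. Part 5 of the proof of Theorem 2 applies with $\chi^i=q_i$ and $D_{ij}=|q_i-q_j|^2$. It gives a lifting of bounded degree with $O(n^{7/4})$ states.

The Newton potential $-1/|v|$ and the spring $(|v|-1)^2$ are of class III. By (6), every realization of degree $\delta$ satisfies

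$$N\ \ge\ \frac{(n-1)(n-2)}{2\log_2(C\delta)}.$$

For $n$ gravitating bodies with force ports, the classical lifting by all inverse distances is therefore optimal up to a constant factor among realizations of bounded degree.

The Yukawa potential $e^{-|v|}/|v|$ and the Morse potential $(1-e^{-|v|})^2$ are of class IV. On the complete graph, a Morse network thus needs only $O(n)$ states on a line, but at least $\binom n2$ states in space, whatever the degree.

## 5. Conclusion and Outlook

For mechanical pH networks with a port at every node, the size of a polynomial immersion is governed by how the Hessian of the pair potential relates to the quasi-abelian functions. Each transcendence degree beyond them costs one state per edge. Algebraic functions over them can be compressed to $O(n)$ states, but on the complete graph only at exponential degree. Retaining the pH structure changes none of the growth rates established here.

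Two questions remain open. In class II, we have located the dimension at a fixed degree only between $n\log n$ and $n^{2-\eta}$. For networks without ports, our lower bounds cover the immersions of Remark 2, but not arbitrary polynomializations of the autonomous dynamics.

## References

[1] M. Itani, M. Schaller, K. Worthmann, T. Faulwasser, Towards polynomial immersion of port-Hamiltonian systems, arXiv:2603.10906 (2026).

[2] M. Fliess, I. Kupka, A finiteness criterion for nonlinear input-output differential systems, SIAM J. Control Optim. 21 (1983).

[3] T. Ohtsuka, Model structure simplification of nonlinear systems via immersion, IEEE Trans. Automat. Control 50 (2005).

[4] B. Kramer, G. Pogudin, Discovering polynomial and quadratic structure in nonlinear ordinary differential equations, arXiv:2502.10005 (2025).

[5] A. Bychkov, O. Issan, G. Pogudin, B. Kramer, Exact and optimal quadratization of nonlinear finite-dimensional non-autonomous dynamical systems, arXiv:2303.10285 (2023).

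[6] C. D. Pruett, J. W. Rudmin, J. M. Lacy, An adaptive N-body algorithm of optimal order, J. Comput. Phys. 187 (2003).

[7] Z. Bartosiewicz, Minimal polynomial realizations, Math. Control Signals Systems 1 (1988).

[8] J. Němcová, J. H. van Schuppen, Realization theory for rational systems: minimal rational realizations, Acta Appl. Math. 110 (2010).

[9] Y. Abe, A statement of Weierstrass on meromorphic functions which admit an algebraic addition theorem, J. Math. Soc. Japan 57 (2005).

[10] J. F. Ritt, Meromorphic functions with addition or multiplication theorems, Trans. Amer. Math. Soc. 29 (1927).

[11] A. Weil, On algebraic groups of transformations, Amer. J. Math. 77 (1955).

[12] E. R. Kolchin, Differential Algebra and Algebraic Groups, Academic Press, 1973.

[13] V. Strassen, Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten, Numer. Math. 20 (1973).

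[14] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974).

[15] J. Heintz, C.-P. Schnorr, Testing polynomials which are easy to compute, Proc. 12th ACM Symposium on Theory of Computing, 1980.

[16] F. Rouillier, Solving zero-dimensional systems through the rational univariate representation, Appl. Algebra Engrg. Comm. Comput. 9 (1999).

[17] J. Shen, J. Xu, J. Yang, The scalar auxiliary variable (SAV) approach for gradient flows, J. Comput. Phys. 353 (2018).

[18] M. Hemery, F. Fages, S. Soliman, On the complexity of quadratization for polynomial differential equations, arXiv:2007.08910 (2020).
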